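# On the smallest wavenumber accessible from a bounded window, with applications to stealthy hyperuniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the structure factor become unreliable at wavenumbers of the order of the inverse size of the observation window. We locate this limit exactly for the following problem. From independent samples in a bounded convex window $W\subset\mathbb R^d$, one must tell the Poisson process from all stationary point processes of the same intensity whose structure factor vanishes for $|k|<K$. Fix $W$ and $K$, and let the expected number $N$ of points per sample grow. There is a critical wavenumber $\kappa(W)$ such that the number of samples needed is $e^{\Theta(N)}$ if $K<\kappa(W)$, and $\Theta((\log N/\log\log N)^d)$ if $K>\kappa(W)$. For boxes and balls, $\kappa(W)^2$ is the first Dirichlet eigenvalue of $W$.

For a cube of side $L$, the limit is thus $\pi\sqrt d/L$. This is $d$ times the bound suggested for the scattering intensity by Hawat, Gautier, Bardenet and Lachièze-Rey, and it applies to every procedure. The main example is a mixture of periodic configurations with an exact spectral gap of any radius $K<\kappa(W)$, whose law on $W$ is within $e^{-cN}$ of the Poisson law in total variation.

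## 1 Introduction

Many properties of a particle system are governed by its structure factor $S$ near the origin. The system is hyperuniform when $S(k)\to0$ as $k\to0$, and *stealthy* when $S$ vanishes on a whole ball, in which case long waves undergo no single scattering (Torquato, 2018). Data only cover a bounded window, so every empirical study has to decide how close to the origin its estimates can be trusted.

For a box with sides $L_1,\dots,L_d$, common practice is to stop at the wavenumber $2\pi(\sum_jL_j^{-2})^{1/2}$. Hawat, Gautier, Bardenet and Lachièze-Rey (2023, Section 3.1.1) question this convention. They show that the scattering intensity can be used at smaller wavenumbers, argue that it breaks down below $\pi/(\sqrt d\max_jL_j)$, and suggest that this bound might be improved. The breakdown comes from a bias that other estimators in their survey remove. It therefore leaves open where the information in the data ends.

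We ask for the simplest conclusion that one could draw about a band $|k|<K$: when the data are Poisson, so that $S\equiv1$, can one rule out that $S$ vanishes on the whole band? For a convex window, a known intensity and a large expected number $N$ of points, we obtain:

(i) a stealthy process that cannot be told from a Poisson process with fewer than $e^{cN}$ samples, for each $K$ below a critical wavenumber $\kappa(W)$;

(ii) a test that succeeds with $O((\log N/\log\log N)^d)$ samples, for each $K>\kappa(W)$;

(iii) matching bounds in both regimes.

For a box, the critical wavenumber is $\pi(\sum_jL_j^{-2})^{1/2}$, exactly half the conventional cutoff.

Section 2 gives the definitions and the main statements. Sections 3 and 4 treat the two regimes, and Section 5 discusses the consequences and limitations. Technical proofs are collected in the appendices.

**Related work.** The closest statistical lower bound that we know is due to Mastrilli (2025), who finds the minimax rate $|W|^{-\beta/(2\beta+d)}$ for $\beta$-Hölder structure factors. The tests of Klatt, Last and Henze (2022) and Björklund (2026a) assume an expansion of $S$, or of its averages, at the origin. Such assumptions allow extrapolation to small wavenumbers, whereas we ask what can be measured without them. Björklund (2026a, Proposition 3.1) also proves a non-identifiability result, for a particular reduction of the data and for functions that need not be structure factors. Jiao (2026) studies the spectral leakage caused by windows.

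Klatt, Last and Yogeshwaran (2020) observe that their hyperuniform matchings can be made nearly Poisson in any given window. Stealthy configurations are usually generated on a torus (Torquato, Zhang and Stillinger, 2015), and Björklund (2026b) constructs stealthy processes whose spectrum is not pure point. To our knowledge, no earlier work determines how wide a gap can be hidden from a window, or how well.

The extremal problem that defines $\kappa(W)$ is a dual form of a problem of Logan (1983). The bound by a Dirichlet eigenvalue goes back to Yudin (1981), and the cube and the ball were settled by Berdysheva (1999) and Gorbachev (2000). We claim no novelty for these constants. Our contribution is that they govern the whole law of a point process, and hence all statistical procedures.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for volume, $B_K$ for the open centered ball of radius $K$, and $\hat f(k)=\int f(x)e^{-\mathrm i\langle k,x\rangle}dx$. Test functions are complex-valued. Positive constants $c,C$ may change from line to line and never depend on the intensity $\rho$. Finally, $\ell=\log\rho/\log\log\rho$.

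## 2 Spectral gaps and observation windows

The following conventions hold throughout.

**Assumption A1.** The window $W\subset\mathbb R^d$ is bounded, open and convex, and contains the origin. Point processes on $\mathbb R^d$ are simple and stationary, with intensity $\rho$ and locally finite second moments.

We fix $W$ and let $\rho\to\infty$, so that $N=\rho|W|$. By scaling, this is the same as observing a process of unit intensity in $LW$ at wavenumbers $K/L$, with $\rho=L^d$.

### 2.1 Stealthy point processes

For a point process $\mathcal X$, let
$$\xi(f)=\rho^{-1/2}\Big(\sum_{x\in\mathcal X}f(x)-\rho\int f\Big).$$
The structure factor measure $\mathcal S$ is the positive, translation-bounded measure such that
$$\mathbb E|\xi(f)|^2=(2\pi)^{-d}\int|\hat f|^2\,d\mathcal S\tag{1}$$
for Schwartz functions and for bounded functions with compact support. Its density, when it exists, is the structure factor $S$. We call $\mathcal X$ *$K$-stealthy* if $\mathcal S(B_K)=0$. Equivalently, $\xi(f)=0$ almost surely for each Schwartz $f$ with $\hat f$ supported in $B_K$.

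Our examples are built on a torus $\mathbb T_M=\mathbb R^d/M\mathbb Z^d$, with dual lattice $\mathbb L_M=(2\pi/M)\mathbb Z^d$. A configuration on $\mathbb T_M$ is *$K$-balanced* if it has exactly $\rho M^d$ points and $\sum_xe^{-\mathrm i\langle k,x\rangle}=0$ for all nonzero $k\in\mathbb L_M\cap B_K$. The *periodization* of a random configuration is its periodic extension to $\mathbb R^d$, shifted by an independent uniform vector of $[0,M)^d$. By Poisson summation, the periodization of a random $K$-balanced configuration is $K$-stealthy.

### 2.2 The cost of ruling out a gap

Let $D_W(\mathcal X)$ be the total variation distance between the law of $\mathcal X\cap W$ and the Poisson law of intensity $\rho$ on $W$. Set
$$\Delta(\rho,K)=\inf\{D_W(\mathcal X):\ \mathcal X\text{ is $K$-stealthy}\}.$$
Let $A^*(\rho,K)$ be the least $A$ for which some event, determined by $A$ independent copies of $\mathcal X\cap W$, has probability at least $3/4$ for the Poisson process and at most $1/4$ for every $K$-stealthy process. Total variation is subadditive over products, so
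$$1/\Delta(\rho,K)\le2A^*(\rho,K).\tag{2}$$

### 2.3 The critical wavenumber

A positive Borel measure $\sigma$ is *white on $W$* if
$$(2\pi)^{-d}\int|\hat f|^2\,d\sigma=\|f\|_2^2\qquad\text{for all }f\in C_c^\infty(W).\tag{3}$$
By (1), tapers supported in $W$ then have the same variances under $\sigma$ as under the Poisson spectrum. Such measures are also called tight frame measures (Dutkay and Lai, 2014). Define
$$\kappa(W)=\sup\{K:\ \sigma(B_K)=0\text{ for some $\sigma$ white on }W\}.$$
Then $\kappa(tW)=\kappa(W)/t$. Let $\lambda_1(W)$ be the first Dirichlet eigenvalue of $W$, and let $j_d$ be the first positive zero of the Bessel function of order $d/2-1$.

**Proposition 1.** *One has $2j_d/\operatorname{diam}W\le\kappa(W)\le\sqrt{\lambda_1(W)}$. The upper bound is attained for boxes and balls:*
$$\kappa\Big(\prod_j\big(-\tfrac{L_j}2,\tfrac{L_j}2\big)\Big)=\pi\Big(\sum_jL_j^{-2}\Big)^{1/2},\qquad\kappa(B_R)=\frac{j_d}R.$$
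*It is strict for every convex planar polygon other than a rectangle.*

The proof is in Appendix A.

### 2.4 A phase transition

**Theorem 2.** *Under Assumption A1, fix $K>0$. There are $c,C>0$, depending on $W$ and $K$, such that the following holds for all large $\rho$.*

1. *If $K<\kappa(W)$, then $A^*(\rho,K)$ and $1/\Delta(\rho,K)$ both lie in $[e^{c\rho},e^{C\rho}]$.*
2. *If $K>\kappa(W)$, then they both lie in $[c\,\ell^d,C\ell^d]$.*

By (2), it is enough to bound $\Delta$ and $A^*$ from above. This is done in Propositions 7, 8 and 9.

The example behind the first item is not ergodic, and its spectrum is atomic. If the band may carry an arbitrarily small mass, the obstruction also occurs under the standing assumption of Hawat et al. (2023), that the pair correlation function $g$ exists and $g-1$ is integrable.

**Corollary 3.** *Let $0<K<\kappa(W)$. There is $c>0$ such that, for all large $\rho$ and every $\varepsilon>0$, some ergodic point process $\mathcal X$ has $g-1$ integrable with compact support, and*
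$$S(0)=0,\qquad\int_{B_K}S\le\varepsilon,\qquad D_W(\mathcal X)\le e^{-c\rho}.$$
*If $W$ is a centered ball, "ergodic" may be replaced by "isotropic". Every estimator $\widehat S$ based on at most $e^{c\rho/2}$ independent samples satisfies*
$$\frac1{|B_K|}\,\mathbb E\int_{B_K}(\widehat S-S)^2\ \ge\ (1-e^{-c\rho/2})\Big(\frac14-\frac{\varepsilon}{2|B_K|}\Big)$$
*either for $\mathcal X$ or for the Poisson process.*

The value $1/4$ is the squared error made by answering $1/2$ when the truth is $0$ or $1$.

## 3 Below the critical wavenumber

Let $K<\kappa(W)$. Choose a dilate $W_1=(1+\gamma)W$, with $\gamma>0$, and a number $K_1$ such that $K<K_1<\kappa(W_1)$. We first match the Poisson covariance on windows, then all higher cumulants, and finally realize these cumulants up to an exponentially small error. Only the first step uses the value of $\kappa$.

### 3.1 Matching the covariance

**Lemma 4.** *For all large $M$, there is a bounded function $s:\mathbb L_M\to[0,\infty)$ with zero set $\mathbb L_M\cap B_{K_1}$ such that*
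$$M^{-d}\sum_{k\in\mathbb L_M}s(k)|\hat f(k)|^2=\|f\|_2^2\tag{4}$$
*for every $f\in L^2$ that vanishes outside a translate of $W_1$.*

The proof is in Appendix B. Fix such an $M>3\operatorname{diam}W_1$. For real $f\in L^2(\mathbb T_M)$, let $q(f)$ be the left-hand side of (4), with $\hat f(k)$ computed by integration over the torus.

Let $v(x)\in\mathbb G:=\mathbb Z\times\mathbb R^m$ list the constant $1$, followed by $\cos\langle k,x\rangle$ and $\sin\langle k,x\rangle$ for one $k$ in each nonzero pair $\pm k$ of $\mathbb L_M\cap B_{K_1}$. The coordinates of $v$ span the kernel of $q$. Being analytic, they are linearly independent on every nonempty open set.

Assume for now that $\rho M^d$ is an integer. A configuration is $K_1$-balanced exactly when
$$\sum_xv(x)=(\rho M^d,0,\dots,0).\tag{5}$$

### 3.2 Matching all cumulants

Partition $\mathbb T_M$ into a fixed family $\Gamma$ of equal cubes, whose number along each side is a multiple of three. Call $I\subset\Gamma$ *local* if its union lies in a translate of $W_1$. We take the cubes so small that those meeting any given translate of $W$ form a local set.

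For $Q\in\Gamma$, let $Q'$ and $Q''$ be its translates by $M/3$ and $2M/3$ along the first axis. A local set contains at most one of $Q,Q',Q''$.

Let $Y_Q\in\mathbb G$ be the sum of $v(x)$ over the points of a configuration in $Q$. For the Poisson process, the $Y_Q$ are independent, and
$$\mathbb Ee^{\langle\theta,Y_Q\rangle}=e^{\rho\Lambda_Q(\theta)},\qquad\Lambda_Q(\theta)=\int_Q(e^{\langle\theta,v\rangle}-1).$$

For $\theta=(\theta_Q)_{Q\in\Gamma}$, with $\theta_Q\in\mathbb R^{m+1}$, put $f_\theta=\sum_Q\langle\theta_Q,v\rangle\mathbf 1_Q$. Let $\Psi(z)=(e^z-1-z-z^2/2)/z$, an entire function that is $O(z^2)$ at zero. Define
$$\Lambda(\theta)=\int f_\theta+\frac12q(f_\theta)+\sum_{Q\in\Gamma}\int_Q\langle\theta_Q-\theta_{Q'},v\rangle\,\Psi\big(\langle\theta_Q-\theta_{Q''},v\rangle\big).\tag{6}$$
This function extends to an entire function and has three properties.

**(P1)** *Adding the same vector $a=(a_0,\dots,a_m)$ to every $\theta_Q$ adds $M^da_0$ to $\Lambda$.*

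Indeed, $\langle a,v\rangle$ lies in the kernel of $q$, and the last term of (6) only involves differences. This is the Laplace-transform form of (5).

**(P2)** *If $\theta_Q=0$ outside a local set $I$, then $\Lambda(\theta)=\sum_{Q\in I}\Lambda_Q(\theta_Q)$.*

By Lemma 4, $q(f_\theta)=\int f_\theta^2$. If $Q\in I$, then $\theta_{Q'}=\theta_{Q''}=0$, so the term indexed by $Q$ is $\int_Q(e^{f_\theta}-1-f_\theta-f_\theta^2/2)$. If $Q\notin I$, then $\theta_Q$ and at least one of $\theta_{Q'},\theta_{Q''}$ vanish, so that term is zero.

**(P3)** *Fix $Q_0\in\Gamma$. The restriction of $\Lambda$ to $\{\theta_{Q_0}=0\}$ has a positive definite Hessian at zero.*

The Hessian is the form $q(f_\theta)$. If it vanishes, then $f_\theta$ is a trigonometric polynomial that vanishes on $Q_0$. Hence $f_\theta=0$ and $\theta=0$.

### 3.3 From cumulants to a point process

The function $e^{\rho\Lambda}$ need not be the Laplace transform of a positive measure. The next lemma, based on the saddle-point method (Daniels, 1954), shows that the defect is exponentially small.

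**Lemma 5.** *Let $H$ be entire on $\mathbb C^n$ and real on $\mathbb R^n$, with $H(0)=0$ and a positive definite Hessian at zero. There is a smooth even function $\chi$, supported in $\{|t|<1/2\}$ and equal to $1$ near zero, such that*
$$p_\rho(y)=(2\pi)^{-n}\int\chi(t)e^{\rho H(\mathrm it)-\mathrm i\langle t,y\rangle}dt$$
*is real and, for large $\rho$ and all $y\in\mathbb R^n$,*
$$p_\rho(y)\ge-Ce^{-c\rho}\big(1+|y-\rho\nabla H(0)|\big)^{-n-1}.$$

The cutoff $\chi$ also has an exponentially small effect.

**Lemma 6.** *Let $(\nu_\rho)$ be a convolution semigroup of probability measures on a group $\mathbb Z^a\times\mathbb R^b$. Assume that $\nu_1$ is not singular with respect to Haar measure, and that its characteristic function has modulus less than $1$ at every nonzero point of the dual group. If $h\in L^1$ has Fourier transform $1$ near zero, then $\|\nu_\rho-\nu_\rho*h\|_{\rm TV}\le Ce^{-c\rho}$.*

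Both lemmas are proved in Appendix C.

For a local set $I$, let $\nu^I_\rho$ be the law of $(Y_Q)_{Q\in I}$ under the Poisson process. To see that Lemma 6 applies to it, it suffices to consider one cube.

- The vectors $\partial_av(x)$, for $x$ in the interior of $Q$ and $a\le d$, span $\{0\}\times\mathbb R^m$. Thus $(x_1,\dots,x_m)\mapsto\sum_jv(x_j)$ is a submersion into $\{m\}\times\mathbb R^m$ on some open set, and the law of $Y_Q$ is not singular.
- If $|e^{\Lambda_Q(\mathrm it)}|=1$, then $\langle t,v\rangle\in2\pi\mathbb Z$ on $Q$. This forces $t=0$ in the dual group $\widehat{\mathbb G}=(\mathbb R/2\pi\mathbb Z)\times\mathbb R^m$.

Apply Lemma 5 to the restriction in (P3). Use $p_\rho$ as a signed density for $(y_Q)_{Q\ne Q_0}$, with respect to counting measure in the integer coordinates and Lebesgue measure in the others. Set
$$y_{Q_0}=(\rho M^d,0,\dots,0)-\sum_{Q\ne Q_0}y_Q.$$
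This defines a signed measure $\mu$ on $\mathbb G^\Gamma$, whose negative part has mass at most $Ce^{-c\rho}$. By Poisson summation, the characteristic function of $(y_Q)_{Q\neq Q_0}$ is $\chi(t)e^{\rho H(\mathrm it)}$, periodized in the coordinates dual to the integers. In particular, $\mu$ has total mass $1$.

Let $t\in\widehat{\mathbb G}^\Gamma$ vanish outside a local set $I$. The characteristic function of $\mu$ at $t$ is zero unless all $t_Q-t_{Q_0}$ are within $1/2$ of zero. In that case all $t_Q$ are within $1$ of zero, because $I\ne\Gamma$. Using these small representatives, (P1) and (P2) show that it equals
$$\chi\big((t_Q-t_{Q_0})_{Q\ne Q_0}\big)\prod_{Q\in I}e^{\rho\Lambda_Q(\mathrm it_Q)}.$$
The first factor is smooth and compactly supported on $\widehat{\mathbb G}^I$. It equals $1$ near zero and does not depend on $\rho$. By Lemma 6, each of the finitely many local marginals of $\mu$ is within $Ce^{-c\rho}$ of $\nu_\rho^I$. The same holds for the normalized positive part of $\mu$.

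It remains to place the points. For each cube, take a regular conditional law of the Poisson configuration in $Q$ given $Y_Q=y$. For $y$ in a Borel set $E_Q$ of full Poisson probability, this law is carried by simple configurations with $Y_Q=y$. Singletons are local, so under the normalized positive part of $\mu$, the event that $y_Q\in E_Q$ for all $Q$ has probability at least $1-Ce^{-c\rho}$.

Sample $(y_Q)$ conditionally on this event, and fill the cubes independently using the conditional laws. The resulting configuration satisfies (5). On every local set of cubes, its law is within $Ce^{-c\rho}$ of the Poisson law, since both are obtained from their marginals by the same Markov kernel. Its periodization $\mathcal X$ is therefore $K_1$-stealthy, and conditioning on the shift gives $D_W(\mathcal X)\le Ce^{-c\rho}$.

For general $\rho$, carry out the construction at intensity $\rho'=\lceil\rho M^d\rceil/M^d$ and dilate by $t=(\rho'/\rho)^{1/d}$. Then $tW\supset W$, and $K_1/t\ge K$ for large $\rho$.

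An exponential error cannot be avoided. Following Ghosh and Lebowitz (2018), take a Schwartz function $f\ge\mathbf 1_W$ with $\hat f$ supported in $B_K$. A $K$-stealthy process almost surely has at most $\rho\int f$ points in $W$. A Poisson sample exceeds this number with probability at least $e^{-C\rho}$. Among $\lceil2e^{C\rho}\rceil$ Poisson samples, at least one does so with probability greater than $3/4$.

Together, these arguments give the first item of Theorem 2.

**Proposition 7.** *If $0<K<\kappa(W)$ and $\rho$ is large, some periodization $\mathcal X$ is $K$-stealthy and satisfies $D_W(\mathcal X)\le e^{-c\rho}$. Moreover, $A^*(\rho,K)\le e^{C\rho}$.*

### 3.4 An ergodic example

We now prove Corollary 3. Let $\mathcal Y$ be given by Proposition 7 for $(W_1,K_1)$. Let $T>\operatorname{diam}W_1$ be a multiple of its period, and let $r>0$ satisfy $W+B_r\subset W_1$.

Fill the cells of the grid $T\mathbb Z^d$ with independent copies of $\mathcal Y\cap[0,T)^d$. Displace the points independently and uniformly in $B_r$, and shift the whole configuration uniformly in $[0,T)^d$. The resulting process $\mathcal X$ is ergodic, as a factor of the suspension of an i.i.d. field.

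A translate of $W_1$ meets at most $2^d$ cells, and independent displacements preserve the Poisson law. Hence $D_W(\mathcal X)\le2^dD_{W_1}(\mathcal Y)$.

The displacements have a density, so $g$ exists. Given the shift, the cells are independent and the mean measure is $\rho\,dx$. Therefore $g-1$ has compact support and is integrable. For the same reason, $\rho T^dS(k)$ is the variance of $\sum e^{-\mathrm i\langle k,x\rangle}$ over the displaced points of one cell. Their number is deterministic, so $S(0)=0$. By (1),
$$S=1-|\omega_r|^2+|\omega_r|^2\,(\mathcal S_{\mathcal Y}*F_T),\qquad F_T=(2\pi T)^{-d}\big|\hat{\mathbf 1}_{[0,T)^d}\big|^2,$$
where $\omega_r$ is the characteristic function of a displacement. Since $\mathcal S_{\mathcal Y}(B_{K_1})=0$,
$$\int_{B_K}S\le r^2K^2|B_K|+\sup_k\mathcal S_{\mathcal Y}(k+B_K)\int_{|k|\ge K_1-K}F_T.$$
The Fejér kernel $F_T$ is an approximate identity, so the right-hand side is at most $\varepsilon$ for small $r$ and large $T$. When $W$ is a centered ball, an independent uniform orthogonal transformation gives the isotropic version.

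Finally, $(u-1)^2+(u-S)^2\ge1/2-S$ for every real $u$. Take $u=\widehat S(k)$, average over $B_K$, and integrate against the minimum of the two laws of the data. That minimum has mass at least $1-e^{-c\rho/2}$, and the risk bound follows. ∎

## 4 Above the critical wavenumber

For $K>\kappa(W)$, a stealthy process cannot have the Poisson covariance on $W$. The discrepancy may, however, be carried by rare samples. This section determines how rare they can be.

### 4.1 A stealthy process with sparse defects

Fix any $K>0$. Choose $M\in[\gamma\ell,2\gamma\ell]$ with $\rho M^d$ an integer, where $\gamma$ is a small constant. In this subsection, $v:\mathbb T_M\to\mathbb R^m$ lists only the sines and cosines with nonzero frequencies in $\mathbb L_M\cap B_K$. Thus $m\le CM^d=\rho^{o(1)}$. Write $Dv$ for its $m\times d$ Jacobian matrix. We claim that
$$\int_{[0,1]^d}Dv\,Dv^{\top}\ \ge\ M^{-CM}\,\mathrm{Id}\ \ge\ \rho^{-1/10}\,\mathrm{Id}.\tag{7}$$

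Consider first $p(x)=\sum_{|j|\le n}c_je^{2\pi\mathrm ijx/M}$ in one variable, with $n=\lceil KM/2\pi\rceil$. Take the nodes $x+j/(2n+1)$, for $0\le j\le2n$ and $0\le x<1/(2n+1)$. Their images under $x\mapsto e^{2\pi\mathrm ix/M}$ are at least $M^{-3}$ apart for large $M$. Lagrange interpolation bounds $\sup|p|$ by $(2M^3)^{2n}$ times the sum of $|p|$ over the nodes. Averaging in $x$ gives
$$\sum_j|c_j|^2\le M^{CM}\int_0^1|p|^2.$$
Apply this in each variable to the partial derivatives of $\langle\theta,v\rangle$. Their coefficients have total squared norm at least $c|\theta|^2/M^2$, which gives the first inequality in (7). The second holds for small $\gamma$, since $\ell\log\ell\le\log\rho$.

Draw $\rho M^d$ independent uniform points $x_j$ on $\mathbb T_M$. Fix a smooth function $w\ge\mathbf 1_{[0,1]^d}$ supported in $(-1,2)^d$, and put
$$b=\sum_jv(x_j),\qquad G=\sum_jw(x_j)\,Dv(x_j)Dv(x_j)^\top.$$
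We have $\mathbb E|b|^2\le\rho^{1+o(1)}$ and $\mathbb E\|G-\mathbb EG\|^2\le\rho^{1+o(1)}$. By (7) and Chebyshev's inequality, with probability at least $1-C\rho^{-1/10}$,
$$|b|\le\rho^{3/5},\qquad G\ge\tfrac12\rho^{9/10}\,\mathrm{Id},\qquad\#\{j:x_j\in(-1,2)^d\}\le C\rho.$$

Condition on this event, and move the points according to
$$\dot x_j=-w(x_j)\,Dv(x_j)^\top G^{-1}b.$$
Here $G$ is evaluated at the current positions, while $b$ keeps its initial value. All points follow the same smooth time-dependent vector field. They therefore stay distinct, those outside $(-1,2)^d$ stay fixed, and those inside remain inside.

As long as $G\ge\frac14\rho^{9/10}\mathrm{Id}$, the speeds are at most $\rho^{-3/10+o(1)}$, and $\|\dot G\|\le\rho^{7/10+o(1)}$. This lower bound on $G$ thus persists until time $1$. Since $\frac d{dt}\sum_jv(x_j)=-b$, the configuration at time $1$ is $K$-balanced.

In its periodization, $W$ meets a copy of $(-1,2)^d$ with probability $O(M^{-d})$. Otherwise it only sees the original points. The distance between the laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984), and here $p=|W|M^{-d}$. Adding the cost of conditioning gives $D_W\le CM^{-d}+C\rho^{-1/10}$. We have obtained the following bound.

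**Proposition 8.** *For every fixed $K>0$ and all large $\rho$, $\Delta(\rho,K)\le C\ell^{-d}$.*

### 4.2 A test with the optimal number of samples

For one sample, define
$$V=\int_{\mathbb R^d}(1+|k|)^{-d-1}\,\big|\xi(\mathbf 1_We^{-\mathrm i\langle k,\cdot\rangle})\big|^4\,dk.$$
Up to a constant, this is a weighted integral of the square of the directly debiased scattering intensity. For a Poisson process with $\rho\ge1$, the fourth moment formula gives $\mathbb EV\le C_0$, with $C_0$ depending only on $W$. Fourier inversion and Hölder's inequality give, for every configuration,
$$|\xi(f)|\le C\|f\|_{C^{d+1}}V^{1/4},\qquad f\in C_c^\infty(W).\tag{8}$$

Fix tapers $f_1,f_2,\dots$ that are dense in $C_c^\infty(W)$ for the Schwartz topology. Given $A$ samples and an integer $J$, we rule out the gap on the event $\mathcal E$ that
$$\frac1A\sum_{a=1}^AV_a\le8C_0\qquad\text{and}\qquad\max_{i\le J}\Big|\frac1A\sum_{a=1}^A|\xi_a(f_i)|^2-\|f_i\|_2^2\Big|\le\frac1J.$$

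**Proposition 9.** *Let $K>\kappa(W)$. There is $J$ such that, for $A=\lceil J\ell^d\rceil$ and all large $\rho$,*

- *$\mathbb P(\mathcal E)\ge3/4$ for the Poisson process;*
- *$\mathbb P(\mathcal E)\le1/4$ for every process with $\mathcal S(B_K)\le1/J$.*

*If the latter processes are also required to have a structure factor bounded by a fixed $\beta$, the same conclusions hold with $J$ and $A$ depending only on $W,K,\beta$.*

The proof, in Appendix D, completes that of Theorem 2.

## 5 Summary and discussion

We have identified the wavenumber below which a spectral gap can be hidden from a convex window, and found the order of the sample cost on both sides, at the exponential scale below the threshold.

For a cube of side $L$, the bound suggested by Hawat et al. (2023), the critical wavenumber and the conventional cutoff are respectively
$$\frac{\pi}{\sqrt d\,L},\qquad\frac{\pi\sqrt d}{L},\qquad\frac{2\pi\sqrt d}{L}.$$
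The first two agree only for $d=1$. The enlarged set of allowed wavevectors of Hawat et al. contains wavenumbers arbitrarily close to $2\pi/L$, which lie below the critical one when $d\ge5$.

For a disk of radius $R$, the critical wavenumber is about $2.40/R$, while the first allowed wavenumber of Bartlett's isotropic estimator is about $3.83/R$. The critical value coincides with the first node of the Baddour–Chouinard quadrature when $r_{\max}=R$.

These results are asymptotic, and our constants are not explicit. They do not prevent extrapolation to the origin under a model for $S$. We have not treated $K=\kappa(W)$, nor reference processes other than the Poisson process, and we have not shown that ergodicity and an exact gap can be obtained together in Proposition 7.

## References

Barbour, A. D., Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

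Berdysheva, E. E. (1999). Two related extremal problems for entire functions of several variables. *Math. Notes* 66.

Björklund, M. (2026a). Randomized spectral inference for hyperuniformity. arXiv:2609.27961.

Björklund, M. (2026b). Stealthy point processes and lattice induction. arXiv:2607.25616.

Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25.

Dutkay, D. E., Lai, C.-K. (2014). Uniformity of measures with Fourier frames. *Adv. Math.* 252.

Gel'fand, I. M., Vilenkin, N. Ya. (1964). *Generalized Functions*, Vol. 4. Academic Press.

Ghosh, S., Lebowitz, J. L. (2018). Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture. *Commun. Math. Phys.* 363.

Gorbachev, D. V. (2000). Extremum problems for entire functions of exponential spherical type. *Math. Notes* 68.

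Gorbachev, D. V., Ivanov, V. I., Tikhonov, S. Yu. (2019). Uncertainty principles for eventually constant sign bandlimited functions. arXiv:1904.11328.

Grozev, G. R., Rahman, Q. I. (1995). A quadrature formula involving zeros of Bessel functions as nodes. *Math. Comp.* 64.

Hawat, D., Gautier, G., Bardenet, R., Lachièze-Rey, R. (2023). On estimating the structure factor of a point process, with applications to hyperuniformity. *Stat. Comput.* 33, article 61. arXiv:2203.08749.

Jiao, Y. (2026). Spectral leakage and masking effects in the measurement of hyperuniformity. arXiv:2606.24904.

Klatt, M. A., Last, G., Henze, N. (2022). A genuine test for hyperuniformity. arXiv:2210.12790, revised 2026.

Klatt, M. A., Last, G., Yogeshwaran, D. (2020). Hyperuniform and rigid stable matchings. *Random Structures Algorithms* 57.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117.

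Logan, B. F. (1983). Extremal problems for positive-definite bandlimited functions II. *SIAM J. Math. Anal.* 14.

Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

Rudin, W. (1962). *Fourier Analysis on Groups*. Interscience.

Torquato, S. (2018). Hyperuniform states of matter. *Phys. Rep.* 745.

Torquato, S., Zhang, G., Stillinger, F. H. (2015). Ensemble theory for stealthy hyperuniform disordered ground states. *Phys. Rev. X* 5.

Yudin, V. A. (1981). Multidimensional Jackson theorem in $L_2$. *Math. Notes* 29.

## Appendix A. Proof of Proposition 1

We first record three facts about a measure $\sigma$ that is white on $W$.

**(W1)** Translates of $\sigma$ are white, as one sees by modulating $f$ in (3). Taking for $f$ a narrow bump gives $\sup_k\sigma(k+B_1)\le C(W)$. By vague compactness and the rapid decay of $\hat f$, the supremum defining $\kappa(W)$ is attained.

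**(W2)** Identity (3) extends to $L^2(W)$. Indeed, if $f_n\to f$ in $L^2(W)$, then $\hat f_n$ is Cauchy in $L^2(\sigma)$ and converges pointwise to $\hat f$.

**(W3)** Whiteness is equivalent to $\int\hat u\,d\sigma=\int\hat u\,dk$ for all $u\in C_c^\infty(W-W)$. This condition clearly implies (3). Conversely, polarization gives it for $u=f*\overline{h(-\cdot)}$, with $f,h\in C_c^\infty(W)$. Letting $h\to\delta_y$ gives it for $u\in C_c^\infty(W-y)$, and a partition of unity finishes the argument.

*Upper bound.* If $\sigma(B_K)=0$, then (3), applied to $f$ and its partial derivatives, gives $\|\nabla f\|_2^2\ge K^2\|f\|_2^2$. Hence $K^2\le\lambda_1(W)$.

*Boxes.* The exponentials with frequencies $((2n_j+1)\pi/L_j)_j$, for $n\in\mathbb Z^d$, form an orthogonal basis of $L^2(W)$. Giving each frequency the mass $(2\pi)^d/|W|$ defines a white measure. Its gap is $\pi(\sum_jL_j^{-2})^{1/2}=\sqrt{\lambda_1(W)}$.

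*Lower bound and balls.* We use the Bessel quadrature formula (Grozev and Rahman, 1995; see Gorbachev, Ivanov and Tikhonov, 2019, Lemma 2.1). Let $\eta_n$ be the positive zeros of the Bessel function of order $d/2-1$. For each $\tau>0$, there are weights $w_n>0$ such that
$$\int_0^\infty F(r)r^{d-1}dr=\sum_nw_nF(2\eta_n/\tau)$$
for every even entire $F$ of exponential type at most $\tau$ for which the integral converges absolutely.

Apply this with $\tau=\operatorname{diam}W$ and $F(r)=\int_{|u|=1}|\hat f(ru)|^2du$. We obtain a white measure carried by the spheres of radii $2\eta_n/\tau$. This proves the lower bound, which matches the upper one for a ball.

*Polygons.* Let $W$ be a convex polygon other than a rectangle, and let $U=(W-W)/2$. By (W3), $\kappa(U)=\kappa(W)$. The first Dirichlet eigenvalue is convex under Minkowski combinations (Brascamp and Lieb, 1976), so $\lambda_1(U)\le\lambda_1(W)$. The polygon $U$ is centrally symmetric and has the same edge directions as $W$. It is not a rectangle, so it has an obtuse angle.

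Suppose that $\kappa(U)^2=\lambda_1(U)$. Let $\sigma$ attain $\kappa(U)$, and let $\phi>0$ be the first eigenfunction, extended by zero. By (W2),
$$\int(|k|^2-\lambda_1(U))|\hat\phi|^2d\sigma=0,$$
so $\hat\phi\,\sigma$ is carried by the circle $|k|=\kappa(U)$. By polarization, $\phi(x)=(2\pi)^{-2}\int\hat\phi(k)e^{\mathrm i\langle k,x\rangle}d\sigma(k)$ on $U$. Thus $\phi|_U$ extends to a real analytic solution of the Helmholtz equation on the plane.

At a vertex, the first nonzero homogeneous Taylor term of this extension is harmonic. It is nonnegative in the corner and vanishes on both sides. The angle is therefore $\pi/n$ for an integer $n$, which is impossible at the obtuse vertex. ∎

## Appendix B. Proof of Lemma 4

Choose $K_1<K_2<\kappa(W_1)$, and convolve an extremal white measure with a narrow smooth probability density. By (W1), the result is white on $W_1$ and has a bounded continuous density $w\not\equiv0$ that vanishes on $B_{K_2}$.

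Let $\mathcal V$ be the space of real functions $F=\hat u$ with $u\in C_c^\infty(W_1-W_1)$. By (W3), $\int Fw=\int F$ on $\mathcal V$. There is a fixed Schwartz function $\varphi$ with $F=F*\varphi$ for all $F\in\mathcal V$. Consequently,
$$\int\sup_{|y|\le r}|F(k+y)-F(k)|\,dk\le Cr\|F\|_1,\qquad r\le1.\tag{9}$$

Write $\Sigma_M(F)=(2\pi/M)^d\sum_{k\in\mathbb L_M\setminus B_{K_1}}F(k)$. We claim that for some integer $n\ge1$,
$$\int F\le n\,\Sigma_M(F^+)-n^{-1}\Sigma_M(F^-)\qquad\text{for all }M\ge n,\ F\in\mathcal V.\tag{10}$$

Otherwise, there are counterexamples $M_n\ge n$ and $F_n$, with $\|F_n\|_1=1$. By (9), $\Sigma_{M_n}(|F_n|)$ is bounded. The failure of (10) then gives $\Sigma_{M_n}(F_n^+)\to0$ and $\liminf\int F_n\ge0$. By (9) again, $\int_{|k|\ge K_2}F_n^+\to0$. Hence
$$\int|F_n|w=2\int F_n^+w-\int F_n\longrightarrow0.$$
The $F_n$ are entire and locally uniformly bounded on $\mathbb C^d$. Every subsequential limit vanishes on the real open set $\{w>0\}$, and so vanishes identically. Thus $\int_{B_{K_2}}|F_n|\to0$. It follows that $\int F_n=2\int F_n^+-1\to-1$, a contradiction.

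The right-hand side of (10) is sublinear on $\ell^1(\mathbb L_M\setminus B_{K_1})$. Applying (10) to $\pm F$ shows that $\int F$ only depends on the restriction of $F$ to this set. The Hahn–Banach theorem now gives weights $s(k)\in[1/n,n]$ such that $\int F=\Sigma_M(sF)$ on $\mathcal V$.

Set $s=0$ on $B_{K_1}$ and take $F=|\hat f|^2$. This proves (4) for $f\in C_c^\infty(W_1)$. When $M>\operatorname{diam}W_1$, both sides of (4) are continuous on $L^2(W_1)$, by Parseval's identity on the torus. Both are also invariant under translations of $f$. ∎

## Appendix C. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* After translating $y$, we may assume that $\nabla H(0)=0$. By Taylor's formula, there are $a>0$ and $\delta\in(0,1/2)$ such that
$$\operatorname{Re}H(\theta+\mathrm it)\le H(\theta)-a|t|^2,\qquad\nabla^2H(\theta)\ge2a\,\mathrm{Id}\qquad(|\theta|,|t|\le\delta).\tag{11}$$
Take $\chi$ even and smooth, with values in $[0,1]$, supported in $\{|t|\le\delta\}$ and equal to $1$ on $\{|t|\le\delta/2\}$. Choose $\eta\in(0,\delta]$ such that $0\le H(\theta)\le a\delta^2/8$ for $|\theta|\le\eta$.

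Given $y$, let $\theta$ maximize $\langle\theta,y\rangle-\rho H(\theta)$ over $|\theta|\le\eta$. Then $\langle\theta,y\rangle\ge0$. Put
$$F(z)=e^{\rho H(z)-\langle z,y\rangle},\qquad I(r)=\int\chi(t)F(r\theta+\mathrm it)\,dt.$$
The symmetry $t\mapsto-t$ shows that $I(r)$ is real, and $I(0)=(2\pi)^np_\rho(y)$. The Cauchy–Riemann equations and integration by parts give
$$I'(r)=\mathrm i\int\langle\theta,\nabla\chi(t)\rangle F(r\theta+\mathrm it)\,dt.$$
For $0\le r\le1$, (11) bounds $|F|$ by $e^{-a\delta^2\rho/8}$ on the support of $\nabla\chi$. Hence $|I(1)-I(0)|\le Ce^{-c\rho}$, uniformly in $y$.

If $|\theta|<\eta$, then $y=\rho\nabla H(\theta)$. Substitute $t=u/\sqrt\rho$. By (11) and dominated convergence,
$$\rho^{n/2}\frac{I(1)}{F(\theta)}-\int e^{-\langle u,\nabla^2H(\theta)u\rangle/2}du\longrightarrow0$$
uniformly in $\theta$. The Gaussian integral is bounded below, so $I(1)>0$ for large $\rho$.

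If $|\theta|=\eta$, the function $\zeta(r)=r\langle\theta,y\rangle-\rho H(r\theta)$ satisfies $\zeta(0)=0$, $\zeta'(1)\ge0$ and $\zeta''\le-2a\eta^2\rho$. Thus $\zeta(1)\ge a\eta^2\rho$, and $|I(1)|\le Ce^{-a\eta^2\rho}$.

In both cases, $p_\rho(y)\ge-Ce^{-c\rho}$. Repeated integration by parts also gives $|p_\rho(y)|\le C\rho^{2n+2}(1+|y|)^{-2n-2}$. The geometric mean of these two bounds on the negative part proves the lemma. ∎

*Proof of Lemma 6.* We use the Gelfand theory of the convolution algebra of finite measures (Rudin, 1962). Choose $h_1\in L^1$ whose transform takes values in $[0,1]$, equals $1$ at zero, and is supported where $\hat h=1$. Let $\alpha=\nu_1-\nu_1*h_1$.

A multiplicative functional that vanishes on $L^1$ has modulus at $\alpha$ at most the mass of the singular part of $\nu_1$, which is less than $1$. Since $L^1$ is an ideal, every other multiplicative functional is the evaluation of the Fourier transform at some point $t$. There, $|\hat\nu_1(t)|\,|1-\hat h_1(t)|<1$.

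The spectrum of $\alpha$ is thus a compact subset of the open unit disk, and $\|\alpha^{*n}\|_{\rm TV}\le Ce^{-cn}$. Finally, $h_1*(\delta_0-h)=0$, so with $n=\lfloor\rho\rfloor$,
$$\nu_\rho*(\delta_0-h)=\nu_{\rho-n}*\alpha^{*n}*(\delta_0-h).\qquad∎$$

## Appendix D. Proof of Proposition 9

For the Poisson process and fixed $J$, the inequalities of Markov and Chebyshev, with (8), give $\mathbb P(\mathcal E)\ge7/8-C_J/A$. This proves the first assertion.

Suppose that the second assertion fails for every $J$. There are then processes $\mathcal X_J$ with intensities $\rho_J\to\infty$, with $\mathcal S_J(B_K)\le1/J$ and $\mathbb P(\mathcal E)>1/4$. We drop the index and take all limits as $J\to\infty$. Fix $\kappa(W)<K'<K$. We shall construct a white measure that vanishes on $B_{K'}$, which is a contradiction.

**Step 1: large fluctuations are rare.** Let $\tau=8C_0A$. Since $1-e^{-x}\ge(1\wedge x)/2$ for $x\ge0$,
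$$\tfrac14<\mathbb P\Big(\sum_aV_a\le\tau\Big)\le e\,(\mathbb Ee^{-V/\tau})^A\le\exp\Big(1-\frac A{2\tau}\mathbb E[V\wedge\tau]\Big).$$
Therefore
$$\mathbb P(V>\tau)\le C/A,\qquad\mathbb E[V\mathbf 1_{V\le\tau}]\le C.\tag{12}$$

**Step 2: removing them leaves a white spectrum.** Choose a fine cubic lattice $\mathbb L$ and a nonnegative $\psi\in C_c^\infty(W)$ whose translates $\psi_z$, for $z\in\mathbb L$, sum to $1$. Let $V(z)$ be the statistic $V$ computed in $z+W$, and let $Z=\{z\in\mathbb L:V(z)>\tau\}$. Define
$$\xi^\circ(f)=\sum_{z\in\mathbb L\setminus Z}\xi(\psi_zf).$$
By (8),
$$|\xi^\circ(f)|\le C\sum_{z\in\mathbb L\setminus Z}V(z)^{1/4}\|f\|_{C^{d+1}(z+W)}.\tag{13}$$
By (12), the $L^4$ norm of the right-hand side is bounded by a fixed continuous seminorm on the Schwartz space. Along a subsequence, the limit $\mathcal B(f)=\lim\mathbb E|\xi^\circ(f)|^2$ therefore exists for all Schwartz $f$. It defines a continuous nonnegative Hermitian form.

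For compactly supported $f$, (12) gives $\mathbb P(\xi^\circ(f)\ne\xi(f))\to0$. Two $L^4$-bounded sequences whose laws become close in total variation have the same limiting second moments. Since $\xi$ is stationary, $\mathcal B$ is invariant under all translations. For the same reason,
$$\mathcal B(f_i)=\lim\mathbb E\big[|\xi(f_i)|^2\mathbf 1_{V\le\tau}\big].$$

On $\mathcal E$, every sample has $V_a\le\tau$. For $J\ge i$, the empirical mean of $|\xi_a(f_i)|^2\mathbf 1_{V_a\le\tau}$ is thus within $1/J$ of $\|f_i\|_2^2$ with probability greater than $1/4$. Its variance is $O(1/A)$ for fixed $i$, by (8) and (12). Hence $\mathcal B(f_i)=\|f_i\|_2^2$.

By the Bochner–Schwartz theorem, a continuous, translation-invariant, nonnegative Hermitian form on the Schwartz space can be written as $\mathcal B(f)=(2\pi)^{-d}\int|\hat f|^2d\sigma$, with $\sigma$ a positive tempered measure (Gel'fand and Vilenkin, 1964, Chapter II). By density of the $f_i$, this $\sigma$ is white on $W$.

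**Step 3: a band-limited function that avoids $Z$.** We use a dimension count in the spirit of Landau (1967). Let $\mathcal H$ be the subspace of $L^2(\mathbb R^d)$ of functions with spectrum in $\overline B_{K'/2}$. By the Cauchy–Schwarz inequality, every derivative of order $j$ of $u\in\mathcal H$ along unit vectors is bounded by $CK^j\|u\|_2$.

Fix a Schwartz function $f\in\mathcal H$ with $\hat f>0$ on $B_{K'/2}$, and let $n=\lceil\ell\rceil$. For $E\subset\mathbb L$, let $\Pi_E$ be the projection onto the orthogonal complement in $\mathcal H$ of
$$\{u\in\mathcal H:\ \partial^\alpha u(z)=0\text{ for }z\in E,\ |\alpha|<n\}.$$
These projections increase with $E$, converge strongly along increasing unions, and have rank at most $n^d\#E$.

Since $\sum_{z\in\mathbb L}|f(\cdot-z)|$ is bounded, we have $\sum_z|\langle u,f(\cdot-z)\rangle|^2\le C\|u\|_2^2$. Summing over an orthonormal basis of the range of $\Pi_{Z\cap B_{T+r}}$ gives
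$$\sum_{z\in\mathbb L\cap B_T}\|\Pi_{Z\cap(z+B_r)}f(\cdot-z)\|_2^2\le\sum_{z\in\mathbb L}\|\Pi_{Z\cap B_{T+r}}f(\cdot-z)\|_2^2\le Cn^d\,\#(Z\cap B_{T+r}).$$
All terms on the left have the same expectation. Take expectations, divide by their number, and let $T\to\infty$ and then $r\to\infty$. By (12),
$$\mathbb E\|\Pi_Zf\|_2^2\le Cn^d/A\le C/J\longrightarrow0.\tag{14}$$

Set $h=f-\Pi_Zf$, so that $\|h\|_2\le\|f\|_2$. For every $z\in Z$, Taylor's formula gives
$$\sup_{z+W}|h|\le C\,\frac{(K\operatorname{diam}W)^n}{n!}=\rho^{-1+o(1)}.\tag{15}$$

**Step 4: the gap survives.** Write
$$\xi^\circ(f^2)=\xi^\circ(f\,\Pi_Zf)+\xi(fh)-\sum_{z\in Z}\xi(\psi_zfh).$$
We show that each term tends to zero in probability.

By (13), the first term is bounded by $\|\Pi_Zf\|_2$ times a random variable that is bounded in $L^4$. It tends to zero by (14).

For the second, choose a Schwartz function $\varphi$ with $\hat\varphi=1$ on $\overline B_{K'}$ and $\hat\varphi$ supported in $B_K$. Then $fh=(fh)*\varphi$, and $\|h\|_\infty\le C$, so
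$$|\xi(fh)|\le C\int|f(x)|\,|\xi(\varphi(\cdot-x))|\,dx.$$
By (1), the expectation is at most $C\mathcal S(B_K)^{1/2}\to0$.

By (15), the third term has modulus at most
$$\rho^{-3/2+o(1)}\Big(\sum_{x\in\mathcal X}|f(x)|+\rho\|f\|_1\Big),$$
whose expectation is $\rho^{-1/2+o(1)}\to0$.

Thus $\xi^\circ(f^2)\to0$ in probability. It is bounded in $L^4$, so $\mathcal B(f^2)=0$. The Fourier transform of $f^2$ is positive on $B_{K'}$. Hence $\sigma(B_{K'})=0$, which contradicts $K'>\kappa(W)$.

**Bounded structure factors.** Take instead $A=\lceil\max(J,8C_J)\rceil$, and argue again by contradiction. Steps 1 and 2 only require $A\to\infty$. For smooth compactly supported $u$, they give
$$\mathcal B(u)\le\liminf\mathbb E|\xi(u)|^2\le(2\pi)^{-d}\beta\int_{|k|\ge K}|\hat u|^2dk.$$
The bound on $\mathcal B$ extends to Schwartz functions by continuity. Hence the white measure $\sigma$ vanishes on $B_K$, which is again impossible. ∎
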